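\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pair}[1]{\big\langle #1\big\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
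\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Smoothness of sub-Riemannian geodesics of holomorphic distributions via adapted coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bracket-generating holomorphic distribution on a complex manifold, equipped with an arbitrary smooth inner product. We prove that every length minimizer of constant speed is smooth and consists of finitely many normal arcs. If the inner product is real analytic, then every minimizer is normal; an example shows that this can fail for a smooth inner product. No assumption is made on the rank, the step or the corank. We also show that such distributions have the minimizing Sard property and admit no rigid curves. The proofs use the leading terms of the end-point map in adapted coordinates, which form a nilpotent control system on each side of a given moment of time. On any sub-Riemannian manifold, a controllability property of these two systems forces a minimizer to be smooth near that moment. In the holomorphic case the property always holds.
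\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{The problem}
A sub-Riemannian structure on a connected manifold $M$ consists of a bracket-generating distribution $\Dist$ of constant rank and a smooth inner product $g$ on $\Dist$. In a local frame of $\Dist$, horizontal curves are the trajectories of the system
\begin{equation}\label{eqn:system}\tag{$\Lambda$}
\dot q(t)=\sum_{i=1}^l u_i(t)X_i(q(t))\ .
\end{equation}
By a \emph{minimizer} we mean a horizontal curve of constant speed which is shortest among the horizontal curves with the same end-points. A minimizer is \emph{normal} (a projection of a trajectory of the sub-Riemannian Hamiltonian), or \emph{abnormal} (a critical point of the end-point map), or both. Normal minimizers are smooth. The remaining ones, called \emph{strictly abnormal}, were discovered by Montgomery \cite{Mon}, and their regularity has been a central question ever since.

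All minimizers are normal if the step is at most two \cite{AS,ABB}, and for generic structures of rank at least three \cite{CJT}. They are smooth in Carnot groups of step three \cite{TY}, and of class $C^1$ for analytic structures in dimension three \cite{BFPR}. In general they have no corners \cite{HLD}, and for analytic structures they are analytic on an open dense set of times \cite{Sus}. However, analyticity of the data does not imply smoothness. A non-smooth minimizer of a polynomial structure was found in \cite{CJM}. There are now examples with interior singularities and with branching, also in Carnot groups \cite{RSS,CLN}.

A natural way to study abnormal minimizers is through higher derivatives of the end-point map. Boarotto, Monti and Socionovo \cite{BMS} obtained in this way necessary conditions of every order, in corank one and under assumptions on the derivatives of lower order. J\'o\'zwikowski and Sikorski \cite{JS} showed that in coordinates carried by the flow of the reference control, which they call \emph{adapted}, the derivatives obey a graded control system. They proposed to read optimality conditions as statements about its non-controllability, and carried this out in degrees one and two (see also \cite{J}).

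This leaves two questions. What can be said about a minimizer along which the graded system \emph{is} controllable? And are there distributions of arbitrary step for which controllability holds along every curve?

\paragraph{Our results}
We answer both questions for the system formed by the leading terms of the end-point map. The distributions in the second answer are the \emph{holomorphic} ones: $M$ is a complex manifold and $\Dist$ is a holomorphic subbundle of its tangent bundle, regarded as a real distribution. Our main result, Theorem~\ref{thm:main}, says the following.

\begin{quote}\itshape
For a bracket-generating holomorphic distribution with a smooth inner product, every minimizer is of class $C^\infty$ and is a concatenation of finitely many normal arcs. If the inner product is real analytic, then every minimizer is normal.
\end{quote}

The inner product need not be Hermitian. The theorem covers, for instance, all complex Carnot groups (Subsection~\ref{ssec:groups}). It does not come from a shortage of abnormal curves, since an abnormal curve of a real-analytic distribution stays abnormal after complexification.

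Under the same assumptions, with $g$ smooth, we prove that the abnormal minimizers issuing from a point end in a set of measure zero (Theorem~\ref{thm:sard}). This is the minimizing Sard conjecture \cite{Rif} for holomorphic distributions. Moreover, the rigid curves of Bryant and Hsu \cite{BH} do not exist in this class (Corollary~\ref{cor:open}). Proposition~\ref{prop:sharp} exhibits a holomorphic distribution with a smooth inner product and a strictly abnormal minimizer. Thus analyticity cannot be dropped from the second half of the main theorem.
\medskip

The proof has three steps. Fix a moment of time and one of its two sides. In a suitable chart, each coordinate of the end-point map vanishes to a certain order on variations supported on that side, and the leading terms form a nilpotent system. We call the side controllable if this system has non-singular closed trajectories in arbitrarily short time (Definition~\ref{df:controllable}). The first step shows that in the holomorphic case every side is controllable (Theorem~\ref{thm:controllable}). The points which can be reached from the origin contain a non-empty Zariski open set, and so do the points which can be steered to the origin. Two such sets must meet. This is the only place where complex numbers are needed.

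The other two steps are valid on every sub-Riemannian manifold. On a controllable side a minimizer has a Lagrange multiplier (Lemma~\ref{lem:multiplier}). If both sides are controllable, then the two multipliers may differ, but they agree on all vectors which enter the Taylor series of the control (Lemma~\ref{lem:junction}). Together these give Theorem~\ref{thm:criterion}: a minimizer can lose smoothness only at a moment with a non-controllable side. We follow the generalized Martinet system through the argument in Examples~\ref{ex:1}, \ref{ex:2} and~\ref{ex:3}.

\paragraph{A remark about the tools}
\begin{rem}
Pulling a system back by its reference flow is the variation formula of Agrachev and Gamkrelidze \cite{AG}. Graded approximations along a trajectory were developed by Bianchini and Stefani \cite{BS}, and Lemma~\ref{lem:chart} is the usual construction of privileged coordinates \cite{Bel}. Non-singular zeros of the leading term are the basic tool of the second-order theory \cite{AS}. The proof of Theorem~\ref{thm:controllable} combines Krener's accessibility argument \cite{Kre} with an argument familiar from algebraic groups \cite{Bor}. That complex controls remove obstructions to small-time controllability at an equilibrium was shown by Beauchard, Busnot Laurent and Marbach \cite{BBM}. Here we need controllability along an arbitrary bounded measurable control, with variations whose effect on the energy can be computed to first order.
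\end{rem}

\paragraph{Notation}
For a diffeomorphism $F$ and a vector field $A$ we write $F^\ast A=(\T F)^{-1}A\circ F$. For an open interval $I$, the symbol $\Omega(I)$ denotes the space of smooth controls with compact support in $I$. Given coordinates $z_1,\dots,z_n$ with positive integer \emph{weights} $w_1,\dots,w_n$, we put
$$\delta_s(z)=(s^{w_1}z_1,\dots,s^{w_n}z_n)\quad\text{for } s\in\R,\qquad w(\alpha)=\sum_a w_a\alpha_a\quad\text{for a multi-index }\alpha .$$
Standard facts about normal and abnormal curves can be found in \cite{ABB}.

\section{Leading terms of the end-point map}\label{sec:leading}

In this section $\Dist$ is any smooth real distribution and $n=\dim M$.

\paragraph{Adapted coordinates}
Our arguments concern a short arc of a Lipschitz horizontal curve around one moment of time, which we take to be $t=0$. We therefore consider a trajectory $q:[T_-,T_+]\to M$ of \eqref{eqn:system} with a bounded measurable control $u$, where $T_-\le0\le T_+$, and we put $q_0=q(0)$. Statements about the left or the right side of $0$ presuppose that $T_-<0$ or $T_+>0$, respectively. The map $\End$ assigns to a control close to $u$ the final point of its trajectory starting at $q(T_-)$.

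Let $P_t$ be the flow of $\sum_iu_i(t)X_i$ from time $0$ to time $t$. It is defined near $q_0$, and so are the vector fields
$$Y_i(t):=P_t^\ast X_i\ .$$
These fields and all their space derivatives are Lipschitz in $t$. They are of class $C^k$ in $t$ wherever $u$ is of class $C^{k-1}$. By the chain rule, $P_t(y(t))$ is a trajectory of \eqref{eqn:system} with the control $u+v$ if and only if
\begin{equation}\label{eqn:adapted}
\dot y(t)=\sum_i v_i(t)\,Y_i(t)(y(t))\ .
\end{equation}
Let $Q^v$ be the map $y(T_-)\mapsto y(T_+)$ defined by \eqref{eqn:adapted}, and let $E(v):=Q^v(q_0)$. Then
\begin{equation}\label{eqn:E}
\End(u+v)=P_{T_+}(E(v))\qquad\text{and}\qquad \D_0E[v]=\int\sum_i v_i(t)\,Y_i(t)(q_0)\,\dd t\ .
\end{equation}
In particular, a variation $v$ preserves the end-points exactly when $E(v)=q_0$. The Taylor coefficients of $s\mapsto E(sv)$ in a chart at $q_0$ are the adapted coordinates of \cite{JS}.

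\paragraph{Graded charts}
Take a chart $z$ centered at $q_0$, with weights $w_a$. We say that a vector field $A=\sum_aA^a\pa_a$ has \emph{order at least $-1$} if
\begin{equation}\label{eqn:order}
\pa^\alpha A^a(0)=0\qquad\text{whenever } w(\alpha)<w_a-1\ .
\end{equation}
The field $s\,\delta_s^\ast A$ has components $s^{1-w_a}A^a(\delta_sz)$. Under condition \eqref{eqn:order}, Taylor's formula shows that they extend smoothly in $(s,z)$ across $s=0$. We denote the field obtained at $s=0$ by $\hat A$. Its $a$-th component is a polynomial, homogeneous of weighted degree $w_a-1$. Note that $\hat A(0)=A(0)$, because $A^a(0)=0$ for $w_a>1$.

The chart will be called \emph{graded over} an open interval $I$ if all the fields $Y_i(t)$ with $t\in I$ have order at least $-1$. For $v\in\Omega(I)$ we then consider the \emph{leading system}
\begin{equation}\label{eqn:leading}
\dot z(t)=\sum_iv_i(t)\,\hat Y_i(t)(z(t))\ ,\qquad z\in\R^n .
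\end{equation}
Let $\hat Q^v$ be its flow across $I$, and let $\hat E(v):=\hat Q^v(0)$. The equation for $z_a$ involves only coordinates of smaller weight, so \eqref{eqn:leading} is solved by successive integrations. Hence $\hat Q^v(z)$ and $(\hat Q^v)^{-1}(z)$ are defined everywhere, and they are polynomial in $(v,z)$ when $v$ ranges over a finite-dimensional space. The rescaling used in Lemma~\ref{lem:box} below gives
$$z_a(E(sv))=s^{w_a}\hat E_a(v)+O(s^{w_a+1})\ .$$
Thus \eqref{eqn:leading} is the part of the hierarchy of \cite{JS} which keeps the derivative of order $w_a$ of the $a$-th coordinate.

\begin{df}\label{df:controllable}
Given a chart graded over $I$, a \emph{regular loop in $I$} is a control $v\in\Omega(I)$ such that $\hat E(v)=0$ and $\D_v\hat E:\Omega(I)\to\R^n$ is onto.

We say that $u$ is \emph{controllable on the right of $0$} if there are $\eps>0$ and a chart graded over $(0,\eps)$ for which there is a regular loop in $(0,\eps')$ for every $0<\eps'\le\eps$. Controllability \emph{on the left} is defined in the same way with the intervals $(-\eps',0)$. The two charts and their weights may be different.
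\end{df}

\paragraph{From the leading system to the true one}
A regular loop allows us to join any two points of a small weighted box of size $s$ by a variation of size $O(s)$.

\begin{lem}\label{lem:box}
Let a chart be graded over $I$ and let $v^0$ be a regular loop in $I$. There are a finite-dimensional space $V\subset\Omega(I)$ and a smooth $V$-valued map $v(s,z,z')$, defined near the origin of $\R\times\R^n\times\R^n$, such that $v(0,0,0)=v^0$ and
\begin{equation}\label{eqn:box}
Q^{s\,v(s,z,z')}(\delta_sz)=\delta_sz'\ .
\end{equation}
For small $s\neq0$, the differential of $E$ at $s\,v(s,0,0)$ is onto.
\end{lem}

\begin{proof}
Choose $e^1,\dots,e^n\in\Omega(I)$ whose images under $\D_{v^0}\hat E$ form a basis, and let $V$ be spanned by them and by $v^0$. For $v\in V$, let $G(s,z,v)$ be the final point of the solution of
$$\dot\zeta=\sum_iv_i(t)\,\big(s\,\delta_s^\ast Y_i(t)\big)(\zeta)$$
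starting at $z$. On any given ball and for small $s$, the right-hand side is smooth in $(s,\zeta,v)$, with derivatives continuous in $t$. At $s=0$ it is the leading system. Hence $G$ is defined and smooth near $(0,0,v^0)$, and
$$G(0,z,v)=\hat Q^v(z)\ ,\qquad \delta_sG(s,z,v)=Q^{sv}(\delta_sz)\ .$$
The implicit function theorem solves $G(s,z,v^0+\sum_jx_je^j)=z'$ for $x$ as a smooth function of $(s,z,z')$ vanishing at the origin. This gives \eqref{eqn:box}. The derivative with respect to $x$ stays invertible near the origin, and $\delta_s$ is invertible for $s\ne0$, which gives the last claim.
\end{proof}

\begin{example}[Generalized Martinet system, part 1]\label{ex:1}
As in \cite{BMS,JS}, fix an integer $p\ge2$ and take on $\R^3$ the fields
$$X_1=\pa_1\ ,\qquad X_2=(1-x_1)\pa_2+x_1^p\,\pa_3\ ,$$
with $u=(0,1)$ and $q(t)=(0,t,0)$. Here $P_t(x)=(x_1,\,x_2+t(1-x_1),\,x_3+tx_1^p)$, so
$$Y_1(t)=\pa_1+t\,\pa_2-p\,t\,x_1^{p-1}\pa_3\ ,\qquad Y_2(t)=X_2\ .$$
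The standard chart with weights $(1,1,p)$ is graded over every $I=(0,\eps)$, with $\hat Y_1=Y_1$ and $\hat Y_2=\pa_2$. Writing $\xi(t)=\int_0^tv_1$, we get
$$\hat E(v)=\Big(\xi(\eps),\ \int_I(tv_1+v_2)\,\dd t,\ \int_I\xi^p\,\dd t-\eps\,\xi(\eps)^p\Big)\ .$$
The second component can always be cancelled by $v_2$. A zero of $\hat E$ is regular exactly when $\xi\not\equiv0$. So a regular loop exists if and only if $\int\xi^p=0$ for some non-zero $\xi\in C_c^\infty(I)$. Over the reals this means that $p$ is odd.
\end{example}

\section{Controllability in the holomorphic case}\label{sec:holomorphic}

\paragraph{Conventions}
Let now $\Dist$ be holomorphic and bracket-generating. In this section dimensions, spans and controls are complex, and $X_1,\dots,X_l$ is a holomorphic frame. Section~\ref{sec:leading} is applied to the real frame formed by the fields $X_i$ and $\sqrt{-1}\,X_i$. The real and imaginary parts of a complex coordinate receive the same weight. The maps $P_t$ are holomorphic, and therefore so are the fields $Y_i(t)$.

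We denote by $r$ the step at $q_0$, that is, the least integer such that the brackets of the $X_i$ of length at most $r$ span $\T_{q_0}M$. We work on the right of $0$. All the arguments apply on the left, with $(0,\eps')$ replaced by $(-\eps',0)$.

\paragraph{The choice of weights}
For an open interval $I$, let $\g_I^k$ be the linear span of all brackets of length at most $k$ of the fields $Y_i(t)$, $t\in I$. Different entries of a bracket may be taken at different times. Put
$$V_I^k:=\{A(q_0)\ |\ A\in\g_I^k\}\subset\T_{q_0}M\ .$$
Brackets taken at a single time $t$ are pull-backs by $P_t$ of brackets of the $X_i$. Choosing $t$ close to $0$, we see that $V^r_{(0,\eps)}=\T_{q_0}M$ for all $\eps>0$. The spaces $V^k_{(0,\eps)}$ can only decrease as $\eps$ decreases, so they eventually stabilize. We fix $\eps$ so small that
\begin{equation}\label{eqn:stable}
V^k_{(0,\eps')}=V^k_{(0,\eps)}=:V^k\qquad\text{for all $k$ and all } 0<\eps'\le\eps\ .
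\end{equation}

\begin{lem}\label{lem:chart}
There is a holomorphic chart graded over $(0,\eps)$, with weights at most $r$, in which $V^k=\operatorname{span}\{\pa_a\ |\ w_a\le k\}$ for every $k$.
\end{lem}

\begin{proof}
Write $\g^k=\g^k_{(0,\eps)}$. Choose weights $w_a\le r$ and fields $B_a\in\g^{w_a}$, $a=1,\dots,n$, so that for each $k$ the vectors $B_a(q_0)$ with $w_a\le k$ form a basis of $V^k$. Using complex flows, define the chart as the inverse of
$$z\longmapsto\exp(z_nB_n)\circ\dots\circ\exp(z_1B_1)(q_0)\ .$$
For a holomorphic function $f$ we then have $\pa^\alpha f(0)=(B^\alpha f)(q_0)$, where $B^\alpha=B_1^{\alpha_1}\cdots B_n^{\alpha_n}$. This gives the description of $V^k$.

We claim that if $A_i\in\g^{k_i}$ and $k_1+\dots+k_j\le m$, then the functional $f\mapsto(A_1\cdots A_jf)(q_0)$ is a linear combination of the functionals $f\mapsto\pa^\beta f(0)$ with $w(\beta)\le m$. We use induction on $j$, the case $j=0$ being trivial. Since $[\g^k,\g^{k'}]\subset\g^{k+k'}$, exchanging two adjacent factors changes the product by a shorter product with the same bound $m$. So we may reorder the factors freely. Write each $A_i$ as a constant combination of the $B_a$ with $w_a\le k_i$, plus a field in $\g^{k_i}$ which vanishes at $q_0$, and expand. A term containing a field which vanishes at $q_0$ gives zero once that field is moved to the leftmost position. Every other term can be reordered into some $B^\beta$ with $w(\beta)\le m$. The claim follows.

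For $A\in\g^1$, the claim shows that $\pa^\alpha A^a(0)=(B^\alpha Az_a)(q_0)$ is a combination of the numbers $\pa^\beta z_a(0)$ with $w(\beta)\le w(\alpha)+1$. All of them vanish if $w(\alpha)+1<w_a$, which is \eqref{eqn:order}.
\end{proof}

We use this chart for the rest of the section.

\begin{lem}\label{lem:generating}
For every $0<\eps'\le\eps$ there is an open interval $J$, with closure contained in $(0,\eps')$, such that the fields $\hat Y_i(t)$, $t\in J$, are bracket-generating at every point of $\CC^n$.
\end{lem}

\begin{proof}
By \eqref{eqn:stable}, for each $a$ there is $A_a\in\g^{w_a}_{(0,\eps')}$ with $A_a(q_0)=\pa_a$. These $n$ fields involve only finitely many times, and we let $J$ contain all of them.

If $A$ is a bracket of length $k$ of the fields $Y_i(t)$, then $s^k\delta_s^\ast A$ is the same bracket of the fields $s\,\delta_s^\ast Y_i(t)$. Hence the limit $C_a=\lim_{s\to0}s^{w_a}\delta_s^\ast A_a$ exists and belongs to the Lie algebra generated by the $\hat Y_i(t)$, $t\in J$. Its $b$-th component is $\lim_{s\to 0} s^{w_a-w_b}A_a^b(\delta_sz)$. For $w_b\le w_a$ this equals $1$ if $b=a$, and $0$ otherwise. So, with the coordinates ordered by weight, the matrix of $C_1,\dots,C_n$ is triangular with unit diagonal at every point.
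\end{proof}

\paragraph{Existence of regular loops}

\begin{thm}\label{thm:controllable}
For a holomorphic frame of a bracket-generating holomorphic distribution, every bounded measurable control is controllable on the right and on the left of $0$. The weights can be taken to be at most $r$.
\end{thm}

\begin{proof}
Fix $0<\eps'\le\eps$. Applying Lemma~\ref{lem:generating} repeatedly, each time closer to $0$, we find $2n$ disjoint intervals in $(0,\eps')$ with the property stated there. We number them in the order of time: $J_1<\dots<J_{2n}$.

We first choose controls $e^j\in\Omega(J_j)$, $j=1,\dots,n$, so that each map
$$\varphi_j(x_1,\dots,x_j):=\hat E(x_1e^1+\dots+x_je^j)$$
has rank $j$ at some point. Suppose this is done for some $0\le j<n$, where $\varphi_0$ is the constant $0$. A small neighborhood of a point of rank $j$ is embedded by $\varphi_j$ as a complex submanifold $N$ of dimension $j$. The fields $\hat Y_i(t)$, $t\in J_{j+1}$, are bracket-generating, so one of them is not tangent to $N$ at some point $\varphi_j(x)$. Take for $e^{j+1}$ a bump function in the corresponding component, concentrated near the corresponding time. By continuity in $t$, the vector
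$$\frac{\pa\varphi_{j+1}}{\pa x_{j+1}}(x,0)=\int\sum_ie_i^{j+1}(t)\,\hat Y_i(t)(\varphi_j(x))\,\dd t$$
is not tangent to $N$. So $\varphi_{j+1}$ has rank $j+1$ at $(x,0)$. Put $\varphi:=\varphi_n$.

The same argument, run backwards in time, gives successively $e^{2n},\dots,e^{n+1}$, with $e^j\in\Omega(J_j)$, such that
$$\psi(x'):=\big(\hat Q^{x'_1e^{n+1}+\dots+x'_ne^{2n}}\big)^{-1}(0)$$
has rank $n$ at some point.

Both $\varphi$ and $\psi$ are complex polynomial maps $\CC^n\to\CC^n$. By Chevalley's theorem, a polynomial image of a constructible set is constructible \cite{Bor}. The sets $\varphi(\{\det\D\varphi\ne0\})$ and $\psi(\CC^n)$ are thus constructible, and they have non-empty Euclidean interiors. So each contains a non-empty Zariski open subset of $\CC^n$, and therefore they meet. We obtain $x,x'$ with
$$\varphi(x)=\psi(x')\qquad\text{and}\qquad\det\D\varphi(x)\neq0\ .$$
Put $v'=\sum_jx'_je^{n+j}$ and $v^0=\sum_jx_je^j+v'$. Then $\hat E(v^0)=\hat Q^{v'}(\varphi(x))=0$. Since $\hat Q^{v'}$ is a diffeomorphism, the derivative of $\hat Q^{v'}\circ\varphi$ at $x$ is invertible. Hence $v^0$ is a regular loop in $(0,\eps')$.
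\end{proof}

\begin{example}[Generalized Martinet system, part 2]\label{ex:2}
Regard the fields of Example~\ref{ex:1} as holomorphic fields on $\CC^3$. Let $b_1,b_2\in C_c^\infty(I)$ be two translates, with disjoint supports, of a non-negative bump function. Then $\xi=b_1+\exp(\pi\sqrt{-1}/p)\,b_2$ satisfies $\int\xi^p=0$. So a regular loop exists for every $p$. Note also that $\re\int\xi>0$.
\end{example}

\paragraph{Openness and the absence of rigid curves}
A horizontal curve is \emph{rigid} if all horizontal curves with the same end-points which are sufficiently close to it in $W^{1,\infty}$ are its reparametrizations.

\begin{cor}\label{cor:open}
In the setting of Theorem~\ref{thm:controllable}, for every small $\eps'>0$ there is a finite-dimensional space $V\subset\Omega((0,\eps'))$ with the following properties.
\begin{enumerate}[(i)]
\item There is $C$ such that every point $y$ close to $\End(u)$ equals $\End(u+v)$ for some $v\in V$ with $|v|\le C|y-\End(u)|^{1/r}$, the distance being measured in a fixed chart.
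\item There is a smooth curve $s\mapsto v_s\in V$ with $v_0=0$ and $\End(u+v_s)=\End(u)$, such that $u+v_s$ is not abnormal for $s\ne0$.
\end{enumerate}
In particular, a bracket-generating holomorphic distribution has no rigid curves.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:box} to a regular loop in $(0,\eps')$. For (ii) take $v_s=s\,v(s,0,0)$. For (i) it suffices, by \eqref{eqn:E}, to solve $E(v)=y$ for small $y\ne0$ in the graded chart. Put $s=K|y|^{1/r}$ with a large constant $K$. As long as $s\le1$, we have $|\delta_s^{-1}y|\le s^{-r}|y|=K^{-r}$. So $v=s\,v(s,0,\delta_s^{-1}y)$ is defined and has the required properties.

In real rank at least two, rigid curves are abnormal \cite{BH,AS}. By (ii), applied to a short arc, every Lipschitz horizontal curve is a $W^{1,\infty}$-limit of curves with the same end-points which contain a non-abnormal arc. Such curves are not abnormal, so they are not reparametrizations of an abnormal curve.
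\end{proof}

\section{Regularity of minimizers}\label{sec:regularity}

We return to the real notation of Section~\ref{sec:leading}. Until Theorem~\ref{thm:main} the sub-Riemannian structure is arbitrary, and $q$ is a minimizer.

\paragraph{The first variation of the energy}
Put $g_{ij}=g(X_i,X_j)$ and $L(q,u)=\frac12\sum_{i,j}g_{ij}(q)u_iu_j$. We do not take the frame to be orthonormal, because orthonormalization would destroy holomorphy. Since $q$ has constant speed, $u$ minimizes the energy $\En(u)=\int L(q(t),u(t))\,\dd t$ among the controls with the same end-points.

For $v$ in a finite-dimensional space of bounded controls we have $\En(u+v)=\En(u)+\ell[v]+O(|v|^2)$, with $\ell$ linear. By \eqref{eqn:adapted}, the first variation of $q(\tau)$ is the image under $\T_{q_0}P_\tau$ of $\int_{T_-}^\tau\sum_iv_i(t)Y_i(t)(q_0)\,\dd t$. Changing the order of integration, we get
$$\ell[v]=\int\sum_iv_i(t)\Big(\sum_jg_{ij}(q(t))u_j(t)+\pair{\mu(t),Y_i(t)(q_0)}\Big)\dd t\ ,$$
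where
$$\mu(t):=\int_t^{T_+}(\T_{q_0}P_\tau)^\ast\,\pa_qL(q(\tau),u(\tau))\,\dd\tau\ \in\T^\ast_{q_0}M\ .$$

A covector $\lambda\in\T_{q_0}^\ast M$ will be called a \emph{multiplier on $I$} if $\ell[v]=\pair{\lambda,\D_0E[v]}$ for all $v\in\Omega(I)$. Equivalently,
\begin{equation}\label{eqn:multiplier}
\sum_jg_{ij}(q(t))u_j(t)=\pair{\lambda-\mu(t),Y_i(t)(q_0)}\qquad\text{for all $i$ and almost all } t\in I .
\end{equation}
In this case the covector $\phi(t)\in\T^\ast_{q(t)}M$ defined by $(\T_{q_0}P_t)^\ast\phi(t)=\lambda-\mu(t)$ satisfies, in local coordinates,
\begin{equation}\label{eqn:hamilton}
\pair{\phi,X_i(q)}=\pa_{u_i}L(q,u)\ ,\qquad\dot\phi=-\sum_iu_i\,(\D_qX_i)^\ast\phi+\pa_qL(q,u)\ .
\end{equation}
Together with \eqref{eqn:system}, these are Hamilton's equations for the sub-Riemannian Hamiltonian $\max_u\big(\sum_iu_i\langle\phi,X_i(q)\rangle-L(q,u)\big)$. So $q$ is normal on the closure of $I$, and $u$ agrees almost everywhere on $I$ with a function which is smooth up to the ends of $I$.

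\paragraph{One-sided multipliers}

\begin{lem}\label{lem:multiplier}
If the control of a minimizer is controllable on the right of $0$, with $\eps$ as in Definition~\ref{df:controllable}, then it has a multiplier on $(0,\eps)$. The same holds on the left.
\end{lem}

\begin{proof}
Put $I=(0,\eps)$. We first show that $\ell$ vanishes on every regular loop $v^0$ in $I$. By Lemma~\ref{lem:box}, the controls $u+s\,v(s,0,0)$ have the same end-points as $u$. Their energy is $\En(u)+s\,\ell[v^0]+O(s^2)$, and $s$ can have either sign. So $\ell[v^0]=0$.

Now take $\eta\in\Omega(I)$ with $\D_0E[\eta]=0$. Choose $\eps'>0$ so that $\eta$ is supported in $(\eps',\eps)$, and a regular loop $v^0$ in $(0,\eps')$. On the support of $\eta$, the trajectory of the leading system with the control $v^0$ rests at the origin. Since $\hat Y_i(t)(0)=Y_i(t)(q_0)$, we get
\begin{equation}\label{eqn:kernel}
\D_{v^0}\hat E[\eta]=\D_0E[\eta]=0\ .
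\end{equation}
Take $e^1,\dots,e^n$ as in the proof of Lemma~\ref{lem:box}. The implicit function theorem gives a smooth curve $v^0+\tau\eta+\sum_jx_j(\tau)e^j$ of regular loops in $I$ with $x(0)=0$. By \eqref{eqn:kernel} also $x'(0)=0$. The functional $\ell$ vanishes along this curve, and differentiation at $\tau=0$ gives $\ell[\eta]=0$.

Thus $\ell$ vanishes on the kernel of $\D_0E$ in $\Omega(I)$, and so it factors through $\D_0E$ on that space. On the left of $0$ the support of $\eta$ precedes that of $v^0$. The only change is that the middle term of \eqref{eqn:kernel} is replaced by its image under the linear map $\T_0\hat Q^{v^0}$.
\end{proof}

\paragraph{Matching the two sides}

\begin{lem}\label{lem:junction}
Suppose that the control of a minimizer is controllable on both sides of $0$, and let $\lambda_-$ and $\lambda_+$ be multipliers given by Lemma~\ref{lem:multiplier}. If a smooth vector field $A$ has order at least $-1$ both in the left and in the right graded chart, then
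$$\pair{\lambda_-,A(q_0)}=\pair{\lambda_+,A(q_0)}\ .$$
\end{lem}

\begin{proof}
We move the intermediate point along the flow of $A$, and put $y_s=\exp(sA)(q_0)$. In either chart
$$\delta_s^{-1}y_s=\exp(s\,\delta_s^\ast A)(0)\longrightarrow\exp(\hat A)(0)\qquad\text{as } s\to0\ .$$
The assertion is linear in $A$, so we may multiply $A$ by a small constant and make both limits as close to $0$ as we like. Apply Lemma~\ref{lem:box} on the left with $(z,z')=(0,\delta_s^{-1}y_s)$, and on the right with $(z,z')=(\delta_s^{-1}y_s,0)$, each time in the appropriate chart. For small $s\neq 0$ we obtain controls $v_s^-$ and $v_s^+$, supported on the left and on the right of $0$, such that
$$Q^{v_s^-}(q_0)=y_s\ ,\qquad Q^{v_s^+}(y_s)=q_0\ .$$
They lie in fixed finite-dimensional spaces and are of size $O(s)$. Their sum preserves the end-points.

The corresponding solutions of \eqref{eqn:adapted} stay within $O(s)$ of $q_0$. Integrating \eqref{eqn:adapted} in any fixed chart, we therefore find
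$$\D_0E[v_s^-]=s\,A(q_0)+O(s^2)\ ,\qquad\D_0E[v_s^+]=-s\,A(q_0)+O(s^2)\ .$$
By the definition of a multiplier,
$$0\le\En(u+v_s^-+v_s^+)-\En(u)=s\,\pair{\lambda_--\lambda_+,A(q_0)}+O(s^2)\ .$$
Since $s$ can have either sign, the assertion follows.
\end{proof}

\begin{thm}\label{thm:criterion}
Let $q$ be a minimizer of a smooth sub-Riemannian structure whose control, in some local frame, is controllable on both sides of $0$. Then for some $\eps>0$ the curve $q$ is normal on $[-\eps,0]$, normal on $[0,\eps]$, and of class $C^\infty$ on $[-\eps,\eps]$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:multiplier} gives multipliers $\lambda_\pm$ and normality on both intervals. Put
$$h_i(t):=\pair{\lambda_+-\lambda_-,Y_i(t)(q_0)}\ .$$
After changing $u$ on a null set, the two equations \eqref{eqn:multiplier} can be written on $[-\eps,\eps]$ as one:
\begin{equation}\label{eqn:bootstrap}
\sum_jg_{ij}(q(t))u_j(t)=\pair{\lambda_--\mu(t),Y_i(t)(q_0)}+\mathbf 1_{\{t>0\}}\,h_i(t)\ .
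\end{equation}

We prove by induction on $k\ge0$ that $u$ is of class $C^k$. The functions $q$, $\mu$ and $Y_i$ are of class $C^k$ in $t$. For $k=0$ this holds because $u$ is bounded, and for $k\ge1$ because $u$ is of class $C^{k-1}$. In the right chart, $Y_i(t)$ satisfies the linear conditions \eqref{eqn:order} for all $t\in(0,\eps)$. Differentiating them and letting $t\to0$, we see that the fields
$$\frac{\dd^j}{\dd t^j}\Big|_{t=0}Y_i(t)\ ,\qquad j=0,\dots,k,$$
satisfy them too. For the same reason these fields have order at least $-1$ in the left chart. By Lemma~\ref{lem:junction}, $h_i^{(j)}(0)=0$ for $j\le k$. So the right-hand side of \eqref{eqn:bootstrap} is of class $C^k$. The matrix $(g_{ij})$ is smooth and invertible, and hence $u$ is of class $C^k$.
\end{proof}

\paragraph{The main theorem}

\begin{thm}\label{thm:main}
Let $\Dist$ be a bracket-generating holomorphic distribution on a complex manifold $M$, let $g$ be a smooth real inner product on $\Dist$, and let $q:[0,T]\to M$ be a minimizer.
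\begin{enumerate}[(i)]
\item The curve $q$ is of class $C^\infty$ on $[0,T]$, and there is a partition $0=t_0<\dots<t_m=T$ such that $q$ is normal on each $[t_{j-1},t_j]$.
\item If $g$ is real analytic, then $q$ is normal on $[0,T]$ and real analytic. In particular, two minimizers on $[0,T]$ which agree on a non-trivial subinterval are equal.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $t\in[0,T]$. A short arc of $q$ around $t$ is a minimizer and lies in the domain of a holomorphic frame. By Theorem~\ref{thm:controllable}, its control is controllable on each available side of $t$. Apply Theorem~\ref{thm:criterion} if $0<t<T$, and Lemma~\ref{lem:multiplier} if $t$ is an end of the interval. We obtain $\eps_t>0$ such that, within $[0,T]$, the curve is smooth on $[t-\eps_t,t+\eps_t]$ and normal on each half of this interval. Finitely many of the intervals $(t-\eps_t,t+\eps_t)$ cover $[0,T]$. Their centers and ends define the partition required in (i).

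Let now $g$ be real analytic. The Hamiltonian is then real analytic, so each normal arc extends analytically beyond its ends. By (i), consecutive arcs have the same Taylor series at their common end. Hence $q$ is analytic on $[0,T]$.

Extend the Hamiltonian lift of the first arc to a maximal trajectory $\phi$, defined on $[0,t_\ast)$. By analyticity, its projection coincides with $q$ wherever both are defined. Suppose that $t_\ast\le T$. Near $t_\ast$ the covector $\phi$ solves the second equation of \eqref{eqn:hamilton} along $q$. This equation is affine in $\phi$ and has bounded coefficients. So $\phi$ stays in a compact subset of $\T^\ast M$, which contradicts maximality. Hence $t_\ast>T$, and $q$ is normal.
\end{proof}

\begin{example}[Generalized Martinet system, part 3]\label{ex:3}
Declare the frame of Example~\ref{ex:1} orthonormal. Then $\mu=0$, and \eqref{eqn:multiplier} reads $0=\langle\lambda,\pa_1+t\,\pa_2\rangle$ and $1=\langle\lambda,\pa_2\rangle$. This is impossible on an interval, so no arc of $q$ is normal. For odd $p$, Lemma~\ref{lem:multiplier} shows that $q$ is not a minimizer, which recovers a result of \cite{BMS}. For even $p$, short arcs of $q$ are strictly abnormal minimizers in $\R^3$ (see \cite{LS,BMS}).

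In $\CC^3$, with the frame declared unitary, these arcs can be shortened explicitly. Take $\xi$ from Example~\ref{ex:2} with $I=(0,T)$, and the control
$$u_1=s\,\dot\xi\ ,\qquad u_2=\Big(1-\frac sT\int_0^T\xi\,\dd t\Big)^{-1} .$$
It steers $0$ to $(0,T,0)$. Its energy is $\frac T2+s\re\int\xi+O(s^2)$, which is less than $\frac T2$ for small $s<0$.
\end{example}

\section{Examples and applications}\label{sec:applications}

\subsection{Invariant systems on complex Lie groups}\label{ssec:groups}

Let $G$ be a connected complex Lie group and let $\mathfrak v$ be a complex subspace which generates its Lie algebra $\g$. Any real inner product $(\cdot,\cdot)$ on $\mathfrak v$ defines a left-invariant structure to which Theorem~\ref{thm:main}(ii) applies. For a curve $q(t)$ starting at the identity, $P_t$ is the right translation by $q(t)$, and $\mu=0$. Equation \eqref{eqn:multiplier} shows that every minimizer from the identity satisfies
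\begin{equation}\label{eqn:group}
(u(t),e)=\pair{\lambda,\Ad_{q(t)}e}\qquad\text{for all $e\in\mathfrak v$ and all $t$,}
\end{equation}
with a single real covector $\lambda$ on $\g$. This also gives a metric description of normal curves in real Carnot groups.

\begin{cor}
Let $G_0$ be a real Carnot group and let $G$ be its complexification, with the Hermitian extension of the inner product. A horizontal curve of constant speed in $G_0$ is normal if and only if its sufficiently short arcs are minimizers in $G$.
\end{cor}

\begin{proof}
We may assume that the curve starts at the identity. Write $\g=\g_0\oplus\sqrt{-1}\,\g_0$. Both summands are invariant under $\Ad_{q(t)}$, and normality in $G_0$ is equation \eqref{eqn:group} for $e\in\mathfrak v\cap\g_0$.

If the curve is normal in $G_0$, extend $\lambda$ by zero on $\sqrt{-1}\,\g_0$. Then \eqref{eqn:group} holds in $G$, and short arcs of normal curves are minimizers. Conversely, if short arcs are minimizers in $G$, then the curve is analytic and satisfies \eqref{eqn:group} for small $t$, hence for all $t$. It remains to restrict $\lambda$ to $\g_0$.
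\end{proof}

\subsection{End-points of abnormal minimizers}\label{ssec:sard}

For smooth real distributions the end-points of all abnormal curves from a point need not form a null set \cite{LRT}. The minimizing Sard conjecture concerns only those abnormal curves which are minimizers.

\begin{thm}\label{thm:sard}
Let $\Dist$ be a bracket-generating holomorphic distribution with a smooth inner product. For every $q_0\in M$, the final points of abnormal minimizers starting at $q_0$ form a set of measure zero.
\end{thm}

\begin{proof}
Let $\mathcal P_m$ be the set of chains $(\phi_1,\dots,\phi_m)$ of Hamiltonian trajectories, each defined on $[0,1]$, such that the projection of $\phi_1$ starts at $q_0$ and the projection of $\phi_{j+1}$ starts where that of $\phi_j$ ends. A trajectory is determined by its initial covector. So $\mathcal P_1$ is an open subset of $\T^\ast_{q_0}M$, and $\mathcal P_{m+1}$ is an open subset of the pull-back of $\T^\ast M$ by the final-point map $\pi_m:\mathcal P_m\to M$. By induction, $\mathcal P_m$ is a finite-dimensional manifold and $\pi_m$ is smooth.

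A smooth curve in $\mathcal P_m$ gives a variation of the concatenated projection through horizontal curves starting at $q_0$. Hence the image of the differential of $\pi_m$ is contained in the image of the differential of the end-point map. A chain whose projection is abnormal is thus a critical point of $\pi_m$.

By Theorem~\ref{thm:main}(i), every minimizer from $q_0$ is the projection of a chain, after a piecewise affine change of time. Such a change preserves abnormality. So the set in question is contained in the union over $m$ of the sets of critical values of $\pi_m$. This union has measure zero by Sard's theorem.
\end{proof}

For a complete structure, the conclusion of Theorem~\ref{thm:sard} is equivalent to smoothness of the distance from $q_0$ on an open set of full measure \cite{Rif}. The distance therefore has this property for every complete structure with a holomorphic distribution.

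\subsection{The role of analyticity}\label{ssec:sharp}

We finish by showing that for a smooth inner product the partition in Theorem~\ref{thm:main}(i) may need more than one interval.

\begin{prop}\label{prop:sharp}
There is a bracket-generating holomorphic distribution on $\CC^5$ with a smooth inner product which has a strictly abnormal minimizer.
\end{prop}

\begin{proof}
\emph{The structure.} Let $\Dist$ be spanned by
$$X_1=\pa_1\ ,\qquad X_2=\pa_2\ ,\qquad X_3=\pa_3+(x_1^5+x_2^5)\,\pa_4+2x_4x_1^5\,\pa_5\ .$$
Bracketing $X_3$ five times with $X_2$ or with $X_1$ gives non-zero multiples of $\pa_4$ and $\pa_4+2x_4\pa_5$. The bracket of these two fields is $2\pa_5$, so $\Dist$ is bracket-generating. Along a horizontal curve from the origin, put $a(t)=\int_0^tx_1^5\,\dd x_3$ and $b(t)=\int_0^tx_2^5\,\dd x_3$. Then
\begin{equation}\label{eqn:x5}
x_4=a+b\ ,\qquad x_5=a^2+2\int_0^tb\,\dd a\ .
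\end{equation}

Choose non-zero smooth real functions $\alpha$ and $\beta$ on $\R$, bounded in absolute value by $\frac14$ and supported in $(0,1)$ and $(2,3)$ respectively, with $\int\alpha^5=0$. On $\CC^3\ni(x_1,x_2,x_3)$ we use the real coordinates and the 1-form
$$\tau=\re x_3\ ,\qquad\nu=\big(x_1-\alpha(\tau),\ x_2-\beta(\tau),\ \im x_3\big)\in\R^5\ ,\qquad\theta=\re\big((1+x_1^5)\,\dd x_3\big)\ .$$
The form
$$g=\theta^2+144\,|\dd\nu|^2+|\nu|^2\,\dd\tau^2$$
is positive definite, since $\theta(\pa_\tau)=1+\alpha^5>0$ where $\nu=0$. We lift it to $\Dist$ by the projection to $\CC^3$. Let $q$ be the horizontal curve from the origin with $\nu=0$ and $\tau$ increasing from $0$ to $3$. Its length is $\int_0^3(1+\alpha^5)\,\dd\tau=3$. At its final point $a=0$ and $x_5=0$.

\emph{The curve is shortest.} Consider a horizontal curve with the same end-points and of length at most $3$. Put $\rho=\int|\dd\nu|$. Then $|\nu|\le\rho\le\frac14$, and so $|x_1|,|x_2|\le\frac12$. From $|\dd\tau|\le|\theta|+\frac1{32}(|\dd\tau|+|\dd\nu|)$ we get $\int|\dd\tau|<4$ and $\int|\dd x_3|<5$.

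The curve cannot visit $\{\tau\ge2\}$ and later $\{\tau\le1\}$, since this would require $\int|\dd\tau|\ge5$. So for any two times $t'<t$ we have $|x_2(t')|\le\rho$ or $|x_1(t)|\le\rho$. Writing $\int b\,\dd a$ as a double integral over $t'<t$, we obtain
$$\Big|\int b\,\dd a\Big|\le\frac{25}{32}\,\rho^5\le\rho^5\ .$$
Since $x_5=0$ at the final point, \eqref{eqn:x5} shows that the final value of $a$ satisfies $|a|^2\le2\rho^5\le\rho^4$. Also $\int\theta=3+\re a$. By Minkowski's inequality, the square of the length is at least
$$\Big(\int\theta\Big)^2+144\rho^2\ \ge\ 9-6\rho^2+144\rho^2\ \ge\ 9\ .$$
So $q$, parametrized with constant speed, is a minimizer.

\emph{The curve is not normal.} Choose real $\xi,\eta\in C_c^\infty((0,3))$ with $5\int\alpha^4\xi=1$ and $5\int\beta^4\eta=-1$. Consider the horizontal lifts from the origin of the curves
$$\tau\longmapsto\big(\alpha(\tau)+s\,\xi(\tau),\ \beta(\tau)+s\,\eta(\tau),\ \tau\big)\ ,\qquad\tau\in[0,3]\ .$$
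At the final point $a=s+O(s^2)$ and $b=-s+O(s^2)$, and as above $\int b\,\dd a=O(s^5)$. By \eqref{eqn:x5}, the final point moves by $O(s^2)$. The length, however, equals $\int\theta+O(s^2)=3+s+O(s^2)$. Along a normal curve, the first variation of the length vanishes whenever the first variation of the end-points does. Hence $q$ is not normal.
\end{proof}

\begin{thebibliography}{BFPR22}

\bibitem[ABB20]{ABB} A.~Agrachev, D.~Barilari, U.~Boscain, \emph{A comprehensive introduction to sub-Riemannian geometry}, Cambridge University Press, 2020.

\bibitem[AG79]{AG} A.~Agrachev, R.~Gamkrelidze, \emph{The exponential representation of flows and the chronological calculus}, Math. USSR Sb. \textbf{35} (1979), 727--785.

\bibitem[AS96]{AS} A.~Agrachev, A.~Sarychev, \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{13} (1996), 635--690.

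\bibitem[BBM24]{BBM} K.~Beauchard, A.~Busnot Laurent, F.~Marbach, \emph{Control theory and splitting methods}, arXiv:2407.02127.

\bibitem[Bel96]{Bel} A.~Bella\"iche, \emph{The tangent space in sub-Riemannian geometry}, in: Sub-Riemannian geometry, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

\bibitem[BFPR22]{BFPR} A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski, L.~Rifford, \emph{Strong Sard conjecture and regularity of singular minimizing geodesics for analytic sub-Riemannian structures in dimension 3}, Invent. Math. \textbf{229} (2022), 395--448.

\bibitem[BS90]{BS} R.~M. Bianchini, G.~Stefani, \emph{Graded approximations and controllability along a trajectory}, SIAM J. Control Optim. \textbf{28} (1990), 903--924.

\bibitem[BMS22]{BMS} F.~Boarotto, R.~Monti, A.~Socionovo, \emph{Higher order Goh conditions for singular extremals of corank 1}, arXiv:2202.00300.

\bibitem[Bor91]{Bor} A.~Borel, \emph{Linear algebraic groups}, 2nd ed., Springer, 1991.

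\bibitem[BH93]{BH} R.~Bryant, L.~Hsu, \emph{Rigidity of integral curves of rank 2 distributions}, Invent. Math. \textbf{114} (1993), 435--461.

\bibitem[CLN26]{CLN} N.~Cavallucci, E.~Le Donne, S.~Nicolussi Golo, \emph{Carnot geodesics with H\"older controls}, arXiv:2610.38481.

\bibitem[CJM+25]{CJM} Y.~Chitour, F.~Jean, R.~Monti, L.~Rifford, L.~Sacchelli, M.~Sigalotti, A.~Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth}, arXiv preprint, 2025.

\bibitem[CJT06]{CJT} Y.~Chitour, F.~Jean, E.~Tr\'elat, \emph{Genericity results for singular curves}, J. Differential Geom. \textbf{73} (2006), 45--73.

\bibitem[HLD16]{HLD} E.~Hakavuori, E.~Le Donne, \emph{Non-minimality of corners in subriemannian geometry}, Invent. Math. \textbf{206} (2016), 693--704.

\bibitem[J22]{J} M.~J\'o\'zwikowski, \emph{New second-order optimality conditions in sub-Riemannian geometry}, arXiv:2201.00041.

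\bibitem[JS21]{JS} M.~J\'o\'zwikowski, B.~Sikorski, \emph{Higher derivatives of the end-point map of a control-linear system via adapted coordinates}, arXiv preprint, 2021.

\bibitem[Kre74]{Kre} A.~Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control \textbf{12} (1974), 43--52.

\bibitem[LRT26]{LRT} A.~Lerario, L.~Rizzi, D.~Tiberio, \emph{A sub-Riemannian endpoint map with no regular values}, arXiv:2609.05991.

\bibitem[LS95]{LS} W.~Liu, H.~Sussmann, \emph{Shortest paths for sub-Riemannian metrics on rank-two distributions}, Mem. Amer. Math. Soc. \textbf{118} (1995), no.~564.

\bibitem[Mon94]{Mon} R.~Montgomery, \emph{Abnormal minimizers}, SIAM J. Control Optim. \textbf{32} (1994), 1605--1620.

\bibitem[Rif23]{Rif} L.~Rifford, \emph{Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry}, J. \'Ec. polytech. Math. \textbf{10} (2023), 1195--1244.

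\bibitem[RSS26]{RSS} T.~Rossi, A.~J.~A. Schiavoni Piazza, A.~Socionovo, \emph{Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds}, arXiv:2603.23068.

\bibitem[Sus14]{Sus} H.~Sussmann, \emph{A regularity theorem for minimizers of real-analytic subriemannian metrics}, Proc. 53rd IEEE Conference on Decision and Control, 2014.

\bibitem[TY13]{TY} K.~Tan, X.~Yang, \emph{Subriemannian geodesics of Carnot groups of step 3}, ESAIM Control Optim. Calc. Var. \textbf{19} (2013), 274--287.

\end{thebibliography}

\end{document}
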